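# Adaptive hypothesis testing when the smoothness varies in space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal on the $d$-dimensional torus is observed in white noise of level $\varepsilon$. The hypothesis of no signal is tested against $L_2$-separated alternatives from a Besov ball. Spokoiny showed that an unknown smoothness index $s$ costs the adaptive factor $(\ln L)^{1/4}$, where $L=\log_2\varepsilon^{-1}$. We ask what the cost is when $s$ is an unknown *function* of the location. It turns out to be determined by the regularity of that function. For $d=1$, the exact factor is $(\ln L)^{1/2}$ if $s$ is analytic. If $s$ is of class $C^\gamma$, it is $L^{1/(8\gamma)}(\ln L)^{1/8}$ for $\gamma\le2$ and $L^{1/(4\gamma+8)}(\ln L)^{1/(2\gamma+4)}$ for $\gamma\ge2$, and one wavelet test attains it for all $\gamma$. We also find the factor in every dimension, up to a power of $\ln L$ when $d\ge2$ and $\gamma>2$. That case rests on an inequality between the number of peaks of a smooth function and their volume.

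## 1. Introduction

Consider the observation
$$dX(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb T^d=[0,1)^d,$$
and the problem of testing $f\equiv0$ against smooth functions with $\|f\|_2\ge\varrho$. For $d=1$ and known smoothness $s$, the smallest detectable $\varrho$ has order $\varepsilon^{4s/(4s+1)}$; see Ingster (1993). Lepski and Spokoiny (1999) treated Besov balls with $p<2$.

Spokoiny (1996) measured the cost of not knowing $s$ by an *adaptive factor*, by which the noise level has to be multiplied, and found it to be $(\ln\ln\varepsilon^{-2})^{1/4}$. Sharp versions are given by Ingster and Suslina (2003, Chapter 7) and, for an unknown radius, by Ji and Nussbaum (2017). Kotekal and Gao (2023) study adaptation to smoothness and sparsity together.

In these papers the index $s$ is the same at all points. Wavelets describe just as easily a signal whose smoothness near $x$ is $s(x)$. The corresponding spaces are well understood [Almeida and Hästö (2010), Kempka (2010)], and Tsuji and Suzuki (2021) studied estimation in them. The adaptive testing problem for these spaces does not seem to have been posed.

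It contains a new difficulty. A statistician who knows $s(\cdot)$ uses the finest resolution levels only where $s$ is within about $1/\ln\varepsilon^{-1}$ of its minimum. An adaptive test knows neither these levels nor this set, which may consist of many small wells. We show that the adaptive factor is governed by how numerous and how small the wells can be. Every power of $\ln\ln\varepsilon^{-1}$ above $1/4$ occurs for some Gevrey class of functions $s$. Every positive power of $\ln\varepsilon^{-1}$ occurs, as the leading term, for some Hölder class.

Several tools are borrowed. The lower bound applies the second moment method to random subsets, as in Ingster (1997) and Addario-Berry, Broutin, Devroye and Lugosi (2010). The tests use scanning over nets [Arias-Castro, Donoho and Huo (2005)] and averaged likelihood ratios [Ingster (1997), Chan and Walther (2013)]. The geometric inequality combines the polynomial approximation method of Yomdin (1983) with differentiation along the Hopf–Lax semigroup, as in Bobkov, Gentil and Ledoux (2001).

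Section 2 contains the results, Section 3 the tests and Section 4 the proofs.

## 2. Main results

Throughout,
$$L=\log_2\varepsilon^{-1},\qquad \Lambda=\ln L,$$
and $\varepsilon$ is small. The letters $c,C$ denote positive constants that depend only on $d$ and on the parameter set $\mathcal T$ defined below. The symbol $|\cdot|$ stands for cardinality, Lebesgue measure or Euclidean norm, according to context.

### 2.1. Model and hypothesis testing problem

Fix a periodized orthonormal wavelet basis $(\psi_I)$. An index $I$ has a level $j(I)\ge0$, a position $x_I\in2^{-j(I)}\mathbb Z^d\cap\mathbb T^d$ and one of $2^d-1$ types. The constant function is added at level $0$. We identify $f$ with its coefficient sequence $\theta$.

For $\sigma=(s(\cdot),p,M)$ put
$$a(x)=s(x)+\frac d2-\frac dp,\qquad \Theta_\sigma=\Big\{\theta:\ \big\|\big(2^{j(I)a(x_I)}\theta_I\big)_I\big\|_{\ell_p}\le M\Big\}.$$
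For constant $s$ this is the Besov body $b_{s,p,p}$. The cases $p=2$ and $p=\infty$ correspond to Sobolev and Hölder classes of variable order. The error of the second kind of a test $\phi$ is
$$\beta_\sigma(\phi,\varrho)=\sup\{P_\theta(\phi=0):\ \theta\in\Theta_\sigma,\ \|\theta\|_2\ge\varrho\}.$$

The periodic function $s$ belongs to a class $\mathcal S$ of one of two kinds, with $H>0$ fixed.

* The *Hölder class* $\mathcal H^\gamma$, $\gamma>0$, consists of the functions $s=\text{const}+g$ with $\|g\|_{C^\gamma}\le H$. Here $C^\gamma$ means that the derivatives of order $\lceil\gamma\rceil-1$ are Hölder with exponent $\gamma+1-\lceil\gamma\rceil$.
* The *Gevrey class* $\mathcal G^\alpha$, $\alpha>0$, consists of the continuous functions whose Fourier coefficients satisfy $|\hat s(m)|\le H\exp(-|m|^{1/\alpha}/H)$ for $m\ne0$. The value $\alpha=1$ corresponds to analytic functions.

Given $0<s_*<s^*$ and $0<M_*\le M^*$, let
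$$\mathcal T=\{\sigma:\ s\in\mathcal S,\ \ s_*\le s\le s^*,\ \ 1\le p\le\infty,\ \ p\min s\ge d,\ \ M_*\le M\le M^*\}.$$

### 2.2. Minimax rate of testing

Set
$$N(\lambda)=\int_{\mathbb T^d}2^{d\lambda/a(x)}\,dx,\qquad b=\min\Big\{\frac1p-\frac14,\ \frac1{2p}\Big\},\qquad \bar p=\min\{p,2\}.$$
For $t>0$, define $\lambda=\lambda_\sigma(\varepsilon,t)$ and the radius $\varrho_\sigma(\varepsilon,t)$ by
$$2^\lambda N(\lambda)^b=\frac{M}{\varepsilon t^{2/\bar p}},\qquad \varrho_\sigma(\varepsilon,t)=\varepsilon t\,N(\lambda)^{1/4}.\tag{2.1}$$
Write $\varrho_\sigma(\varepsilon)=\varrho_\sigma(\varepsilon,1)$.

**Theorem 2.1.** *The minimax rate of testing for known $\sigma$ is $\varrho_\sigma(\varepsilon)$. That is, for each $\eta>0$ there are $c_\eta,C_\eta>0$ such that, for small $\varepsilon$ and all $\sigma\in\mathcal T$, the quantity $\inf_\phi[P_0(\phi=1)+\beta_\sigma(\phi,\varrho)]$ is at least $1-\eta$ at $\varrho=c_\eta\varrho_\sigma(\varepsilon)$ and at most $\eta$ at $\varrho=C_\eta\varrho_\sigma(\varepsilon)$.*

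This benchmark is in the spirit of the known results for $\ell_p$-bodies [Baraud (2002), Ingster and Suslina (2003)]. For constant $s$ it gives the classical rates. If $d=1$, $p=\infty$ and $s$ is smooth with a unique nondegenerate minimum of value $s_0$, Laplace's method gives
$$\varrho_\sigma(\varepsilon)\asymp\varepsilon^{4s_0/(4s_0+1)}L^{-(2s_0+1)/(16s_0+4)}.$$

**Remark 2.1.** For $p\ge2$ we have $\varrho_\sigma(\varepsilon,t)=\varrho_\sigma(\varepsilon t)$, so $t$ is exactly Spokoiny's adaptive factor. For $p<2$ and $t>1$, the radius (2.1) is smaller than $\varrho_\sigma(\varepsilon t)$. It corresponds to the level chosen in formula (4.4) of his paper, and it makes the optimal $t$ independent of $p$. In all cases
$$R^c\le\varrho_\sigma(\varepsilon,Rt)/\varrho_\sigma(\varepsilon,t)\le R,\qquad R\ge1.\tag{2.2}$$
Thus the order of the radius determines the order of $t$.

### 2.3. Adaptive testing

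Define
$$t_\varepsilon=\begin{cases}\Lambda^{(1+\alpha d)/4},&\mathcal S=\mathcal G^\alpha,\\[2pt] L^{d/(8\gamma)}\,\Lambda^{1/8},&\mathcal S=\mathcal H^\gamma,\ \gamma\le2,\\[2pt] L^{d/(4\gamma+8)}\,\Lambda^{1/(2\gamma+4)},&\mathcal S=\mathcal H^\gamma,\ \gamma\ge2.\end{cases}\tag{2.3}$$

**Theorem 2.2.** *In all these cases there is $c>0$ such that any tests $\phi_\varepsilon$ satisfy*
$$P_0(\phi_\varepsilon=1)+\sup_{\sigma\in\mathcal T}\beta_\sigma\big(\phi_\varepsilon,c\varrho_\sigma(\varepsilon,t_\varepsilon)\big)\ge1-o(1).$$
*This remains true if $M$ and $p>d/s^*$ are fixed and known.*

**Theorem 2.3.** *Let $\mathcal S=\mathcal G^\alpha$, or let $\mathcal S=\mathcal H^\gamma$ with $d=1$ or $\gamma\le2$. There are a constant $C$ and tests $\phi_\varepsilon$ such that*
$$P_0(\phi_\varepsilon=1)+\sup_{\sigma\in\mathcal T}\beta_\sigma\big(\phi_\varepsilon,C\varrho_\sigma(\varepsilon,t_\varepsilon)\big)=o(1).$$
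*In the Hölder cases, $\phi_\varepsilon$ does not depend on $\gamma$ or $H$.*

**Remark 2.2.** Spokoiny's factor is the formal limit $\alpha\to0$ in (2.3). A Lipschitz function $s$ on the circle already costs $(L\ln L)^{1/8}$.

### 2.4. Smooth indices in several dimensions

In the remaining case we determine the power of $L$ but not the power of $\Lambda$.

**Theorem 2.4.** *Let $\mathcal S=\mathcal H^\gamma$ with $d\ge2$ and $\gamma>2$. For some constant $C$ and some tests $\phi_\varepsilon$, the error bound of Theorem 2.3 holds with $t_\varepsilon\Lambda^C$ in place of $t_\varepsilon$.*

Here the wells may be curved valleys of any dimension. The next inequality controls all such shapes at once. The example in Section 4.4 shows that it is sharp apart from the logarithm.

**Theorem 2.5.** *Let $\gamma>2$ and let $L$ be large. Suppose that $\|G\|_{C^\gamma(\mathbb T^d)}\le L$, and that $G\ge0$ at $k$ points whose mutual distances are at least $L^{-1/\gamma}$. Then*
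$$\int_{\mathbb T^d}e^{G(x)}\,dx\ \ge\ (\ln L)^{-C(d,\gamma)}\,L^{-d/2}\,k^{\gamma/2}.$$

## 3. Test procedure

### 3.1. Wavelet statistics

The normalized empirical coefficients are $Y_I=v_I+\xi_I$, where $v=\theta/\varepsilon$ and the $\xi_I$ are independent standard normal. Let
$$h(y)=(y^2-1)+(y^4-6y^2+3).$$
Then $Eh(Y_I)=v_I^2+v_I^4$ and $\operatorname{Var}h(\xi_I)=26$. The quartic term takes the place of thresholding when $p<2$. For a finite index set $U$ put
$$Z(U)=\frac{\sum_{I\in U}h(Y_I)}{\sqrt{26|U|}},\qquad \mu(U)=\sum_{I\in U}(v_I^2+v_I^4),\qquad \delta(U)=E_\theta Z(U)=\frac{\mu(U)}{\sqrt{26|U|}}.$$

### 3.2. A minimax test

Let
$$A(\lambda)=\{I:\ j(I)\le\lambda/a(x_I)\}.$$
For known $\sigma$, take a large constant $t$ and $\lambda=\lambda_\sigma(\varepsilon,t)$. The test $\phi^*$ rejects if $Z(A(\lambda+m))>2^{m/2}t$ for some integer $0\le m\le L$.

### 3.3. Adaptive tests

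A *profile* is a function $G=\lambda/a$ with $\sigma\in\mathcal T$ and $L/3\le\lambda\le4L$. With $j_0=\lfloor L/(6s^*+3d)\rfloor$ and $j_1=\lceil16L\rceil$, every profile satisfies $2j_0\le G\le j_1/2$.

A dyadic cube of generation $\ell$ has side $2^{-\ell}$. The cubes of generation $\ell^*=\lfloor\Lambda^2\rfloor$ are called *cells*. A profile oscillates by at most $1$ on each cell. For $j_0\le j\le j_1$ and $E\subset\mathbb T^d$, let
$$U(j,E)=\{I:\ j(I)\le j,\ x_I\in E\}.$$
If $E$ is a union of cells, then $|U(j,E)|\asymp2^{dj}|E|$. The *atoms* are the sets $U(j_0,Q)$ and $U(j,Q)\setminus U(j-1,Q)$, where $Q$ is a cell and $j_0<j\le j_1$. There are $\varepsilon^{-o(1)}$ atoms, and each has at least $\varepsilon^{-c}$ elements.

*The averaging test.* For $j_0\le j\le j_1$ and $\Lambda^{3/4}\le\ell\le\ell^*$, define
$$T(j,\ell)=\sum_{Q\text{ of generation }\ell}\big(e^{Z(U(j,Q))-1/2}-1\big),\qquad K_\ell=\sqrt{2^{d\ell}\Lambda}.$$
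The test $\phi^{\rm av}$ rejects if $T(j,\ell)>5K_\ell$ for some pair $(j,\ell)$. This is the test of Theorem 2.3 for Hölder classes.

*The scan test.* Let $\mathcal U$ be a family of nonempty unions of atoms. The test $\phi_{\mathcal U}$ rejects if
$$\max_{U\in\mathcal U}Z(U)>2\sqrt{\ln(L|\mathcal U|)}.$$
It is used for Gevrey classes and, together with $\phi^{\rm av}$, for Theorem 2.4. The families are specified in the proofs.

**Remark 3.1.** The Hölder factors have a heuristic explanation. Suppose $s$ has $k$ wells of total volume $V$. Pooling all positions requires $t^4\approx\Lambda/V$, while searching for the wells requires $t^4\approx k$. Regularity forces $V\gtrsim(k^\gamma/L^d)^{1/\nu}$ with $\nu=\min\{\gamma,2\}$, because a $C^\gamma$ function leaves its minimum no faster than the $\nu$th power of the distance. Balancing the two requirements gives
$$t_\varepsilon^4=(L^d\Lambda^\nu)^{1/(\gamma+\nu)},\tag{3.1}$$
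which is (2.3).

## 4. Proofs

### 4.1. Auxiliary results

Below, $|\ln t|=O(\Lambda)$. Recall that $d/2\le a\le s^*+d/2$.

**Lemma 4.1.** (i) *The function $\log_2(2^\lambda N(\lambda)^b)$ has derivative in $[1/2,2]$. Consequently, (2.1) has a unique solution, and it lies in $[L/3,3L]$. Moreover, (2.2) holds.*

(ii) *For $\lambda\ge L/4$ we have $|A(\lambda)|\asymp N(\lambda)$.*

*Proof.* (i) The derivative $n'$ of $\log_2N$ is a weighted mean of $d/a$, so $0<n'\le2$. Since $-1/4\le b\le1/2$ and $N(0)=1$, the first assertions follow. Next,
$$\frac{\partial\ln\varrho_\sigma}{\partial\ln t}=1-\frac{n'}{2\bar p(1+bn')}\le1.$$
For $p<2$ this equals $1/(1+bn')\ge1/2$. For $p\ge2$ it equals $[1-(1/2-1/p)n']/(1+bn')$, which is at least $c$ because
$$(1/2-1/p)\,d/a=1-s/a\le1-c.\tag{4.1}$$

(ii) Let $G=\lambda/a$ and $j=\lfloor\min G/2\rfloor\asymp\lambda$. By Hölder continuity, $G$ oscillates by at most $1$ on each cube $Q$ of generation $j$. Hence the number of indices of $A(\lambda)$ with level at least $j$ and position in $Q$ is of order $\int_Q2^{dG}$. The lower levels contain $2^{dj}\le N(\lambda)$ indices in all. □

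**Lemma 4.2.** *Let $\lambda=\lambda_\sigma(\varepsilon,t)$. There is a constant $C_1$ such that, if $\theta\in\Theta_\sigma$ and $\|\theta\|_2\ge C_1\varrho_\sigma(\varepsilon,t)$, then for some integer $0\le m\le L$,*
$$\mu(A(\lambda+m))\ge2^{m/2}t^2\sqrt{N(\lambda+m)}.$$

*Proof.* Suppose this fails for every such $m$. Put $k=t^2\sqrt{N(\lambda)}=\varrho_\sigma^2(\varepsilon,t)/\varepsilon^2$. We show that $\|v\|_2^2\le Ck$.

The set $A(\lambda)$ contributes at most $k$. On the shell $D_m=A(\lambda+m+1)\setminus A(\lambda+m)$, the smoothness condition and (2.1) give
$$\|v_{D_m}\|_p\le2^{-m}t^{2/\bar p}N(\lambda)^b.$$
If $p\ge2$, then Hölder's inequality, Lemma 4.1 and (4.1) give, for all $m\ge0$,
$$\|v_{D_m}\|_2^2\le Ck\,4^{-m}\big(N(\lambda+m)/N(\lambda)\big)^{1-2/p}\le Ck\,2^{-cm}.$$

If $p<2$ and $m+1\le L$, then
$$\sum_{D_m}|v_I|^p\le2^{-m}k,\qquad \sum_{D_m}v_I^4\le2^{3(m+1)/2}k.$$
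The second bound uses our assumption and $N(\lambda+m)\le4^mN(\lambda)$. For $z\ge1$ we have $y^2\le z|y|^p+z^{-2}y^4$. Taking $z=2^{5m/6}$ gives $\|v_{D_m}\|_2^2\le Ck2^{-m/6}$. Finally, the part of $v$ outside $A(\lambda+\lfloor L\rfloor)$ has $\ell_p$-norm, and hence $\ell_2$-norm, at most $2^{1-\lambda}M\le\sqrt k$. □

For Hermite polynomials, $H_n(v+\xi)=\sum_i\binom niv^iH_{n-i}(\xi)$. Therefore $h(v_I+\xi_I)-h(\xi_I)$ has variance at most $C(v_I^2+v_I^6)$. Let $Z^0(U)$ be the statistic $Z(U)$ computed from the noise alone. Since $\sum_Uv_I^6\le\mu(U)^{3/2}$, we obtain
$$Z(U)=\delta(U)+Z^0(U)+R(U),\qquad ER(U)^2\le C|U|^{-1/4}\big(\delta(U)+\delta(U)^{3/2}\big).\tag{4.2}$$

**Lemma 4.3.** *Let $\tau=\varepsilon^{c}$ with $c$ small. On an enlarged probability space there are independent standard normal variables $\eta_B$, indexed by the atoms, with the following property. Put $\eta(U)=\sum_{B\subset U}(|B|/|U|)^{1/2}\eta_B$. Then with probability $1-o(1)$, uniformly in $\theta$, every union of atoms $U$ satisfies*
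$$|Z(U)-\delta(U)-\eta(U)|\le\delta(U)/2+\tau.$$

*Proof.* A standardized sum of $n$ i.i.d. variables with finite third moment is within $O(n^{-1/2})$ of the normal law in the $L_1$-Wasserstein distance; see Goldstein (2010). So we can arrange $E|Z^0(B)-\eta_B|\le C|B|^{-1/2}$, independently over the atoms. By (4.2) and Chebyshev's inequality,
$$P_\theta\big(|R(B)|>\delta(B)/2+\tau^2\big)\le C|B|^{-1/4}\tau^{-2}.$$
A union bound gives the assertion for all atoms, with $2\tau^2$ in place of $\tau$. Now $Z(U)$, $\delta(U)$ and $\eta(U)$ are the same linear combination of their values on atoms. Its coefficients lie in $[0,1]$, and it has $\varepsilon^{-o(1)}$ terms. □

**Lemma 4.4.** *Under the null, $\phi_{\mathcal U}$ and $\phi^{\rm av}$ reject with probability $o(1)$. Moreover, the following hold uniformly in $\theta$.*

(i) *The test $\phi_{\mathcal U}$ rejects with probability $1-o(1)$ unless*
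$$\mu(U)\le C\sqrt{|U|\ln(L|\mathcal U|)}\qquad\text{for all }U\in\mathcal U.\tag{4.3}$$

(ii) *The test $\phi^{\rm av}$ rejects with probability $1-o(1)$ unless, for all its pairs $(j,\ell)$, all $k\ge1$ and every union $E$ of $k$ cubes of generation $\ell$,*
$$\mu(U(j,E))\le C\sqrt{2^{dj}|E|}\;u_\ell(k),\qquad u_\ell(k)=\sqrt k\,\ln(1+K_\ell/k).\tag{4.4}$$

*Proof.* We work on the event of Lemma 4.3. For the scan test, the null assertion is the Gaussian union bound. If $\delta(U)\ge6\sqrt{\ln(L|\mathcal U|)}$ for some $U\in\mathcal U$, the test rejects as soon as $\eta(U)>\tau-\sqrt\Lambda$. This proves (i).

For the averaging test, fix $(j,\ell)$. Put $n=2^{d\ell}$ and $\zeta_Q=\exp(\eta(U(j,Q))-1/2)$. These $n$ variables are independent, with mean $1$ and variance $e-1$. Note that $n\tau\to0$.

With probability at least $1-L^{-4}$, all $\zeta_Q$ are below $\exp(3\sqrt{\ln(nL)})$. This bound is $o(\sqrt{n/\Lambda})$ because $\ell\ge\Lambda^{3/4}$. Bernstein's inequality for the truncated variables then gives
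$$P\Big(\sum\zeta_Q>n+4K_\ell\Big)\le2L^{-4}.$$
Under the null, $T(j,\ell)\le e^\tau\sum\zeta_Q-n$. Since there are $O(L\Lambda^2)$ pairs, the null assertion follows.

Now put $c_Q=\exp(\delta(U(j,Q))/4)-1$ and $S=\sum c_Q$. If $S\le8K_\ell$, Jensen's inequality shows that any $k$ cubes satisfy
$$\sum\delta(U(j,Q))\le4k\ln(1+8K_\ell/k),$$
which implies (4.4) for this pair. Suppose instead that $S>8K_\ell$. We have
$$T(j,\ell)\ge e^{-\tau}\Big(\sum\zeta_Q+\Sigma\Big)-n,\qquad \Sigma=\sum(2c_Q+c_Q^2)\zeta_Q.$$
By Chebyshev's inequality, $\sum\zeta_Q\ge n-K_\ell$ with probability $1-o(1)$. If all $c_Q\le\sqrt n$, then $\sum c_Q\zeta_Q$ has mean $S$ and variance at most $2\sqrt nS=o(S^2)$. Otherwise $\Sigma\ge n\zeta_Q$ for some fixed $Q$. In both cases $\Sigma\ge8K_\ell$ with probability $1-o(1)$, and the test rejects. □

### 4.2. Proof of Theorem 2.3

Put $K=t_\varepsilon^4$. Let $\theta\in\Theta_\sigma$ satisfy $\|\theta\|_2\ge C_1C_2\varrho_\sigma(\varepsilon,t_\varepsilon)$, with $C_2$ large. Apply (2.2) and Lemma 4.2 with $t=C_2t_\varepsilon$. We obtain a profile $G$ such that
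$$\mu(A)\ge C_2^2\sqrt{KN},\qquad\text{where } A=\{I:j(I)\le G(x_I)\},\quad N=\int2^{dG}.$$
By Lemma 4.4, it suffices to deduce from (4.3) or (4.4) that
$$\mu(A)\le C\sqrt{KN},\tag{4.5}$$
with $C$ independent of $C_2$.

*Gevrey classes.* Truncate the Fourier series of $s$ at $|m|\le C\Lambda^\alpha$. Round the remaining coefficients, $1/p$ and $\lambda$ to multiples of $L^{-2}$. This changes the profile by $o(1)$ in the uniform norm. Hence the profiles have a $1$-net of cardinality at most $\exp(C\Lambda^{1+\alpha d})=e^{CK}$.

Let $\mathcal U$ consist of the sets
$$\bigcup_{\text{cells }Q}U\big(\lceil\sup\nolimits_Q\tilde G\rceil+1,\,Q\big),\qquad\tilde G\text{ in the net}.$$
One of these contains $A$ and has at most $CN$ elements. Thus (4.3) gives (4.5).

*Hölder classes: a covering bound.* Here $\|G\|_{C^\gamma}\le CL$. Put $E_j=\{G\ge j\}$. Then $2^{dj}|E_j|\le N$ and $A\subset\bigcup_{j\ge j_0}U(j,E_j)$. Suppose that
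$$E_j\subset\bigcup_\ell E_{j\ell},\qquad |E_{j\ell}|\le C|E_{j-1}|,\tag{4.6}$$
where $E_{j\ell}$ is a union of $k_{j\ell}\le\bar k_\ell$ cubes of a generation $\ell\asymp\Lambda$.

Fix $\ell$ and a power of two $k$, and consider the levels $j$ with $k\le k_{j\ell}<2k$. For these levels, the numbers $(2^{d(j-\ell)}k)^{1/2}$ are distinct terms of a geometric progression, each at most $C\sqrt N$. Their sum is therefore at most $C\sqrt N$. For any fixed $0<\kappa<1/2$,
$$u_\ell(k)\le C\min\{k^{1/2-\kappa}K_\ell^\kappa,\ K_\ell k^{-1/2}\}.$$
Summing (4.4) over $j$, then over the powers of two $k\le\bar k_\ell$, and then over $\ell$, we get
$$\mu(A)\le C\sqrt N\sum_\ell\min\big\{K_\ell^{1/2},\ \bar k_\ell^{\,1/2-\kappa}K_\ell^\kappa\big\}.\tag{4.7}$$
It remains to construct (4.6). Choose $\ell_0$ so that $2^{-\ell_0}$ is a small multiple of $L^{-1/\gamma}$.

*The case $\gamma\le2$.* Cover $E_j$ by the cubes of generation $\ell_0$ that meet it. Let $x\in E_j$. If $\gamma\le1$, the ball of radius $2^{-\ell_0}$ about $x$ lies in $E_{j-1}$. If $1<\gamma\le2$, Taylor's formula shows the same for the half of this ball on which $\nabla G(x)\cdot(y-x)\ge0$. Taking one $x$ in each cube gives half-balls with bounded overlap. So (4.6) holds with the single generation $\ell_0$. Since $K_{\ell_0}\asymp K$, (4.7) gives (4.5).

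*The case $d=1$, $\gamma>2$.* Consider the components $J$ of $\{G>j-1\}$ that meet $E_j$. If $|J|\ge2^{-\ell_0}$, cover $J$ by the intervals of generation $\ell_0$ that meet it. If $2^{-\ell}\le|J|<2^{1-\ell}$ with $\ell>\ell_0$, cover it by at most three intervals of generation $\ell$. This gives the two properties displayed in (4.6).

We now count the components of the second kind. On such a component, $G$ equals $j-1$ at the ends and has an interior maximum of value at least $j$. Thus $J$ contains a zero of $G'$ and a point where $|G''|\ge4^\ell/2$. In particular $4^\ell\le CL$, so $\ell\asymp\Lambda$.

Suppose an arc of length $y$ contains $\lceil\gamma\rceil$ such components. By Rolle's theorem, each of $G'',\dots,G^{(\lceil\gamma\rceil-1)}$ vanishes somewhere on the arc. Hence $|G''|\le CLy^{\gamma-2}$ there, which forces $y\ge c(4^\ell/L)^{1/(\gamma-2)}$. We may therefore take
$$\bar k_\ell=C(L4^{-\ell})^{1/(\gamma-2)}.$$
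This bound also holds for $\ell=\ell_0$, where it has order $2^{\ell_0}$.

Define the real number $\ell_1$ by $2^{\ell_1}=K^2/\Lambda$. Since $K^{\gamma+2}=L\Lambda^2$, we have $K_{\ell_1}=K$ and $\bar k_{\ell_1}\asymp K$. In (4.7), use the first term for $\ell\le\ell_1$ and the second for $\ell>\ell_1$. For small $\kappa$, both sums are geometric and are at most $C\sqrt K$. This proves (4.5). □

### 4.3. Proof of Theorem 2.4

We keep the notation of Section 4.2 and put $K'=L^{d/(\gamma+2)}\le K$. On a cube $Q$ of generation $\ell_0$, each profile is within $1/4$ of its Taylor polynomial. The restrictions of profiles to $Q$ therefore have a $1$-net of size at most $L^C$.

A *patch* is the union of the cells of $Q$ that meet $\{\tilde G\ge j-1\}$, for some such $Q$, some $\tilde G$ in its net and some $j$. There are at most $L^C$ patches. Each nonempty set $E_j\cap Q$ lies in a patch that is contained in $E_{j-3}$.

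Let $\mathcal U$ consist of the sets $U(j,E)$ with $E$ a union of at most $K'$ patches. Then $\ln|\mathcal U|\le CK'\Lambda$. We use the test $\max(\phi^{\rm av},\phi_{\mathcal U})$. As before, it suffices to deduce from (4.3) and (4.4) that $\mu(A)\le\Lambda^C\sqrt{K'N}$.

Suppose $E_j$ meets more than $K'$ cubes of generation $\ell_0$. Apply Theorem 2.5 to $d\ln2\,(G-j)$, with $CL$ in place of $L$. For some constant $C_3$,
$$2^{-dj}N\ge\Lambda^{-C_3}L^{-d/2}K'^{\,\gamma/2}=\Lambda^{-C_3}/K'.$$
Let $j^\circ$ be the largest integer with $2^{dj^\circ}\le\Lambda^{C_3}K'N$. It lies in $[j_0,j_1]$. By (4.4) with $E=\mathbb T^d$,
$$\mu(U(j^\circ,\mathbb T^d))\le C\sqrt{2^{dj^\circ}\Lambda}\le\Lambda^C\sqrt{K'N}.$$

For $j>j^\circ$, the set $E_j$ is covered by at most $K'$ patches contained in $E_{j-3}$. Hence (4.3) gives $\mu(U(j,E_j))\le C\sqrt{NK'\Lambda}$. Finally, $|\nabla G|\le CL$, so $E_j\ne\emptyset$ implies $2^{dj}\le CL^dN$. Only $O(\Lambda)$ levels above $j^\circ$ contribute, and the bound follows. □

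### 4.4. Proofs of Theorems 2.1 and 2.2

Let $V$ be a set of $D\ge\varepsilon^{-c}$ indices, where $D$ is a power of two. Put $m=1$ if $p\ge2$. If $p<2$, let $m$ be the largest power of two not exceeding $\sqrt D/t^2$. Set $z^2=t^2m/\sqrt D\le1$.

Divide $V$ into groups of size $m$. Independently in each group, choose one index uniformly and give it the value $v_I=\pm z$, with a fair sign. All other coordinates are zero. Let $\mathcal L_V$ be the likelihood ratio of this prior with respect to $P_0$.

If $V$ and $V'$ both have size $D$ and consist of groups from one partition, then
$$E_0\mathcal L_V\mathcal L_{V'}=\Big(1+\frac{\cosh z^2-1}{m}\Big)^{|V\cap V'|/m}\le\exp\Big(t^4\frac{|V\cap V'|}{D}\Big).\tag{4.8}$$

**Lemma 4.5.** *Suppose that, for some $\lambda'\ge L/4$,*
$$V\subset A(\lambda'),\qquad N(\lambda')\le CD,\qquad 2^{\lambda'+1}D^b\le\frac{M}{\varepsilon t^{2/\bar p}}\le C\,2^{\lambda'}D^b.$$
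*Then the prior is supported on $\{\theta\in\Theta_\sigma:\|\theta\|_2\ge c\varrho_\sigma(\varepsilon,t)\}$.*

*Proof.* Direct computation gives $\|v\|_2^2=t^2\sqrt D$ and $\|v\|_p\le2t^{2/\bar p}D^b$; for $p<2$ one uses $z^2>1/2$. Hence $\theta\in\Theta_\sigma$. Lemma 4.1(ii) gives $N(\lambda')\asymp D$, and then Lemma 4.1(i) gives $|\lambda'-\lambda_\sigma(\varepsilon,t)|\le C$. Thus $\|\theta\|_2=\varepsilon tD^{1/4}\asymp\varrho_\sigma(\varepsilon,t)$. □

*Proof of Theorem 2.1.* Take a small constant $t$ and $\lambda'=\lambda_\sigma(\varepsilon,t)-C$, with $C$ large. Let $V\subset A(\lambda')$ have size the largest power of two not exceeding $|A(\lambda')|$. Lemma 4.5 applies, and $E_0\mathcal L_V^2\le e^{t^4}$. Together with (2.2), this gives the lower bound.

For the upper bound take $t$ large. By Chebyshev's inequality, $\phi^*$ has level at most $2t^{-2}$. If $\|\theta\|_2\ge C_1t\varrho_\sigma(\varepsilon)$, Lemma 4.2 gives an $m$ for which $\delta=\delta(A(\lambda+m))\ge c2^{m/2}t^2$. By (4.2), the corresponding statistic has variance at most $C(1+\delta^{3/2})$. So the error of the second kind is at most $C/t$. □

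*Proof of Theorem 2.2.* Fix $p$ and $M$, and let $t=c't_\varepsilon$ with $c'$ small.

*Step 1: random wells.* Let $n$, $\omega$ and $c_0$ be integer powers of two, where $c_0$ is a small constant and $\omega\to0$. Let $\Gamma=n^{-1}\mathbb Z^d\cap\mathbb T^d$. Independently for each $y\in\Gamma$, choose uniformly a dyadic cube $Q_y$ of side $\omega/n$ inside $y+[0,c_0/n)^d$. Denote its lower corner by $\hat y$. Put $E=\bigcup Q_y$, so that $|E|=\omega^d$.

The Fejér kernel
$$\mathcal K(x)=\prod_{i=1}^d\Big(\frac{\sin\pi nx_i}{n\sin\pi x_i}\Big)^2$$
is nonnegative and satisfies $\sum_{y\in\Gamma}\mathcal K(x-y)=1$. For small $c_0$, the stochastic matrix $(\mathcal K(\hat y-y'))_{y,y'\in\Gamma}$ has diagonal entries at least $3/4$. Its inverse therefore has $\ell_\infty$-operator norm at most $2$.

It follows that there are linear combinations $P_i$ of the translates $\mathcal K(\cdot-y')$ such that $P_i(\hat y)=\sin2\pi n\hat y_i$ for all $y$, and $\|P_i\|_\infty\le4\pi c_0$. Define
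$$F(x)=\big(\sin2\pi nx_i-P_i(x)\big)_{i=1}^d.$$
By Bernstein's inequality for trigonometric polynomials, the derivatives of $F$ of order $i$ are $O(n^i)$, and $|\nabla P_i|\le Cc_0n$.

For small $c_0$, the set $\{|F|\le1/4\}$ lies in the $(2n)^d$ cubes on which all $|\sin2\pi nx_i|\le1/2$. On each of these cubes, $|F(x)-F(x')|\ge n|x-x'|$. Since $F(\hat y)=0$, we conclude that
$$|F|\le C\omega\ \text{ on }E,\qquad|\{|F|\le u\}|\le Cu^d\ \text{ for all }u>0.\tag{4.9}$$

*Step 2: the function $s$.* Put $s=s_0+\kappa|F|^\nu$ and take $\omega\asymp(L\kappa)^{-1/\nu}$, with the following choices.

* For $\mathcal H^\gamma$, let $\nu=\min\{\gamma,2\}$, $n^d\asymp t_\varepsilon^4$ and $\kappa=cn^{-\gamma}$. The function $|\cdot|^\nu$ is $C^\gamma$ on bounded sets, and $F(\cdot/n)$ has bounded derivatives of each order. Hence $s\in\mathcal H^\gamma$. By (3.1), $n^d\omega^d\asymp\Lambda$.
* For $\mathcal G^\alpha$, let $\nu=2$ and $\kappa=L^{-1/2}$, and let $n$ be a small multiple of $\Lambda^\alpha$. The function $|F|^2$ is a bounded trigonometric polynomial of degree at most $2n$ in each variable. Hence $s\in\mathcal G^\alpha$. Here $\omega\asymp L^{-1/4}$.

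*Step 3: the levels.* For $j\asymp L$, let $V=V(j,E)$ consist of the indices of level $j$ and of one fixed type whose positions lie in $E$. Then $D=2^{dj}\omega^d$. The groups are fixed in advance inside each dyadic cube of side $\omega/n$. This is possible because $m$ divides $D/n^d$.

Define $\lambda'$ by $2^{\lambda'+1}D^b=M/(\varepsilon t^{2/\bar p})$. By (4.9), $\kappa|F|^\nu\le C_4/L$ on $E$. Choose $s_0$ so that $a_0=s_0+d/2-d/p$ satisfies
$$j(a_0+C_4/L)=\lambda'.$$
Then $V\subset A(\lambda')$.

We have $a_0=L/j-bd+o(1)$. Hence there is a set $\mathcal J$ of at least $cL$ levels for which $s_0$ stays in a fixed compact subinterval of $(\max\{s_*,d/p\},s^*)$. For these levels, $\sigma\in\mathcal T$ and $\lambda'\ge L/4$. Moreover,
$$\lambda'/a(x)\le j+C-c\,(|F(x)|/\omega)^\nu.$$
By (4.9), this gives $N(\lambda')\le C2^{dj}\omega^d=CD$. So Lemma 4.5 applies to every pair $(j,E)$ with $j\in\mathcal J$.

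*Step 4: the second moment.* Let $\mathcal L$ be the average of $\mathcal L_{V(j,E)}$ over $E$ and over $j\in\mathcal J$. Likelihood ratios at different levels are independent under $P_0$. At the same level, two independent choices of $E$ share a binomial number of cubes, with parameters $n^d$ and $(\omega/c_0)^d$. By (4.8),
$$E_0\mathcal L^2-1\le\frac CL\exp\Big\{Cn^d\omega^d\big(e^{t^4/n^d}-1\big)\Big\}.$$

In the Hölder case, the exponent is at most $\Lambda/2$ for small $c'$. In the Gevrey case, $e^{t^4/n^d}\le L^{1/8}$ for small $c'$, so the exponent tends to zero. In both cases $E_0|\mathcal L-1|\to0$. Every test therefore has a sum of errors at least $1-o(1)$, and (2.2) completes the proof. □

For $\gamma>2$ and $n\le cL^{1/\gamma}$, the function $G=-cLn^{-\gamma}|F|^2$ vanishes at $k=n^d$ separated points. By (4.9), $\int e^G\le CL^{-d/2}k^{\gamma/2}$. This is the example announced before Theorem 2.5.

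### 4.5. Proof of Theorem 2.5

In this section, constants depend only on $d$ and $\gamma$. We start with a fact from real algebraic geometry.

**Lemma 4.6.** *Let $\Psi:\mathbb R^d\to\mathbb R^m$ be a polynomial map, and let*
$$S=\{x:|D\Psi(x)y|\ge|y|\text{ for all }y\}.$$
*Then $S$ is a union of at most $C$ sets, on each of which $|x-x'|\le C|\Psi(x)-\Psi(x')|$. The constant depends only on $d$, $m$ and the degree of $\Psi$.*

*Proof.* We treat the coefficients of $\Psi$ as parameters, which makes all bounds uniform. The fibres of $\Psi|_S$ are discrete and semialgebraic, hence finite. Apply cell decomposition [van den Dries (1998), Chapter 3] to the graph of $\Psi|_S$, with the variable $x$ last. This writes $S$ as a union of boundedly many sets $\iota(B)$. Here $B\subset\mathbb R^m$ belongs to a fixed semialgebraic family, and $\iota:B\to S$ is a continuous right inverse of $\Psi$.

Kurdyka and Parusiński (2006) proved that a semialgebraic family of subsets of $\mathbb R^m$ splits into finitely many families with the following property: any two points of a member are joined, within that member, by an arc of length at most $C(m)$ times their distance. By the definition of $S$, the map $\iota$ has pointwise Lipschitz constant at most $1$ everywhere. So it does not increase the length of such arcs, and the lemma follows. □

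Put $r=L^{-1/\gamma}$. We have $k\le Cr^{-d}$ and $\int e^G\ge cL^{-d}e^{\max G}$. The theorem is therefore trivial unless $G\le(d+1)\Lambda$, which we now assume.

Let $\mathcal W=\{r,r/2,r/4,\dots\}\cap[L^{-1/2},r]$. For $w\in\mathcal W$ and $1\le i\le d$, define
$$S_i(w)=\Big\{x:\ |\nabla G(x)|\le\frac\Lambda w,\ \ D^2G(x)\text{ has at least }i\text{ eigenvalues}\le-\frac1{\Lambda w^2}\Big\}.$$
For each of the $k$ given points $x_0$, let $w_i$ be the least $w\in\mathcal W$ such that $\operatorname{dist}(x_0,S_i(w))\le\Lambda r$. If there is no such $w$, put $w_i=r$. Then $w_1\le\dots\le w_d$. These numbers play the role of the widths of the peak near $x_0$.

*Step 1: the volume of a peak.* Extend $G$ periodically and put $g(x)=G(x)-|x-x_0|^2/r^2$. We claim that
$$\int_{\mathbb R^d}e^{g}\ge c\,w_1\cdots w_d.\tag{4.10}$$

For $0<u\le r$, set
$$g_u(y)=\sup_x\Big\{g(x)-\frac{|x-y|^2}{2u^2}\Big\},\qquad\Phi(u)=\int_{\mathbb R^d}e^{g_u}.$$
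Taking $x=x_0$ shows that $\Phi(u)\ge u^d$. Also
$$g_u(y)\le(d+1)\Lambda-|y-x_0|^2/(3r^2),\tag{4.11}$$
and $\Phi(0+)=\int e^g$.

The function $g_u(y)$ is locally Lipschitz in $(u,y)$, and $\partial_ug_u=u|\nabla g_u|^2$ almost everywhere. Since $g_u(y)+|y|^2/(2u^2)$ is convex in $y$, the singular part of the distributional Laplacian of $g_u$ is nonnegative. Integration by parts, justified by (4.11), gives for almost every $u$
$$u\Phi'(u)=u^2\int|\nabla g_u|^2e^{g_u}\le\int(-u^2\Delta g_u)\,e^{g_u}.\tag{4.12}$$
Here $\Delta g_u$ is the almost everywhere Laplacian.

Let $y$ be a point at which $g_u$ is twice differentiable, and let $x$ be a maximizer in the definition of $g_u(y)$. When $y$ is perturbed, we may either keep $x$ fixed or move it with $y$. These two choices give
$$D^2g_u(y)\ge-u^{-2}\,\mathrm{Id},\qquad D^2g_u(y)\ge D^2g(x).\tag{4.13}$$
For $u\le\min\mathcal W$, the second inequality and (4.12) yield $u\Phi'/\Phi\le CLu^2$.

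Now let $w\le u\le2w\le r$ with $w\in\mathcal W$. Suppose that $g_u(y)\ge-C_5\Lambda$, where $C_5$ is a large constant. Then $|x-x_0|\le Cr\sqrt\Lambda$ and $|x-y|\le Cu\sqrt\Lambda$. The first-order condition at $x$ gives $|\nabla G(x)|\le\Lambda/w$.

By the definition of the $w_i$, the matrix $D^2G(x)$ then has at most $\#\{i:w_i\le u\}$ eigenvalues that are at most $-1/(\Lambda w^2)$. Use the first inequality of (4.13) in these eigendirections and the second in the others. This gives
$$-u^2\Delta g_u(y)\le\#\{i:w_i\le u\}+C/\Lambda+Cu^2/r^2.\tag{4.14}$$

At the remaining points $y$ we have $-u^2\Delta g_u\le d$. For large $C_5$, by (4.11), their contribution to $\Phi(u)$ is at most
$$L^{-C_5/2}\int e^{g_u/2}\le L^{-d/2}/\Lambda\le\Phi(u)/\Lambda.$$
So $u\Phi'/\Phi$ is also bounded by the right side of (4.14). Integrating against $du/u$ over $(0,r]$, we get $\Phi(r)\le C\Phi(0+)\prod_i(r/w_i)$. Since $\Phi(r)\ge r^d$, (4.10) follows.

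*Step 2: covering the sets $S_i(w)$.* Put $R(w)=(Lw^2)^{-1/(\gamma-2)}$, which lies in $[r,1]$. Let $r\le R'\le R\le R(w)$. We claim that, within any cube of side $R$, the $\Lambda r$-neighbourhood of $S_i(w)$ can be covered by
$$\Lambda^C(R/R')^{d-i}\tag{4.15}$$
cubes of side $R'$.

Let $Q$ be a cube of side $R(c_1/\Lambda)^{1/(\gamma-2)}$, with $c_1$ small. Because powers of $\Lambda$ may be lost, it suffices to cover $S_i(w)\cap Q$ by $C(R/R')^{d-i}$ sets of diameter at most $C\Lambda^2R'$.

Put $\kappa=1/(\Lambda w^2)$. Let $P$ be the gradient of the Taylor polynomial of $G$ of degree $\lceil\gamma\rceil-1$ at the centre of $Q$. Then $\|D^2G-DP\|\le Cc_1\kappa$ on $Q$.

For $x\in S_i(w)\cap Q$, there is an orthogonal projector $\Pi$ of rank $i$ such that $|D^2G(x)y|\ge\kappa|\Pi y|$ for all $y$. By the Cauchy–Binet formula, some projection $\pi$ onto $d-i$ coordinates satisfies $|\pi y|\ge c|y|$ on the kernel of $\Pi$. For small $c_1$, the polynomial map $\Psi=(\pi,P/\kappa)$ therefore satisfies $|D\Psi(x)y|\ge c|y|$ for all $y$.

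There are boundedly many choices of $\pi$. By Lemma 4.6, the set $S_i(w)\cap Q$ splits into boundedly many pieces, on each of which
$$|x-x'|\le C|\pi(x-x')|+C|P(x)-P(x')|/\kappa.$$
These constants do not depend on $c_1$. On the other hand, for $x,x'\in S_i(w)\cap Q$,
$$|P(x)-P(x')|\le2\Lambda/w+Cc_1\kappa|x-x'|.$$
For small $c_1$, it follows that $|x-x'|\le C|\pi(x-x')|+C\Lambda^2w$ on each piece. Covering $\pi(Q)$ by cubes of side $R'\ge w$ proves the claim.

*Step 3: counting.* There are at most $C\Lambda^d$ possible tuples $(w_1,\dots,w_d)$. Hence some $k'\ge c\Lambda^{-d}k$ of the given points share one tuple. Put $R_i=R(w_i)$ and $R_{d+1}=r$, so that $R_1\ge\dots\ge R_{d+1}$.

Cover the torus by $CR_1^{-d}$ cubes of side $R_1$. For $i=1,\dots,d$, use (4.15) to pass from a cover of the $k'$ points by cubes of side $R_i$ to a cover by cubes of side $R_{i+1}$. If $w_i=r$, then $R_i=R_{i+1}=r$ and this step is not needed. Each final cube contains boundedly many of the points, so
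$$k'\le\Lambda^CR_1^{-d}\prod_{i=1}^d\Big(\frac{R_i}{R_{i+1}}\Big)^{d-i}=\frac{\Lambda^C}{R_1\cdots R_d}=\Lambda^C\big(L^d(w_1\cdots w_d)^2\big)^{1/(\gamma-2)}.$$
Thus $w_1\cdots w_d\ge\Lambda^{-C}L^{-d/2}k'^{\,\gamma/2-1}$.

Finally, the points are $r$-separated, so the periodized sum of the weights $e^{-|x-x_0|^2/r^2}$ is bounded. Summing (4.10) over the $k'$ points gives
$$\int_{\mathbb T^d}e^G\ge c\,k'\,w_1\cdots w_d\ge\Lambda^{-C}L^{-d/2}k^{\gamma/2}.\qquad\square$$
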